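# A Simplex Algorithm Whose Average Number of Steps on Gaussian Problems Passes from $d^{3/2}$ to $d^2$ as Its Starting Point Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Megiddo showed that the self-dual simplex algorithm, started at $(1,\epsilon,\epsilon^2,\ldots)^T$ with $\epsilon$ tending to zero, takes an average number of steps that is quadratic in the smaller dimension $d=\min(m,n)$. This paper asks what happens when $\epsilon$ is not small. For problems with independent standard Gaussian data, or equivalently under Smale's spherically symmetric model, the average is shown to be of order $d^{3/2}+d^2\sqrt{1-\epsilon}$, uniformly in $m$, $n$, and $0<\epsilon\le 1$. Thus every fixed $\epsilon<1$ already gives quadratic growth, and the quadratic term recedes only as $1-\epsilon$ decreases to $1/d$. Under the same model, the average lies between $c_1d^{3/2}$ and $c_2mn$ for *every* positive starting point chosen independently of the data. Up to constant factors, therefore, $(1,\ldots,1)^T$ is a best such starting point, and when $m$ and $n$ are comparable the lexicographic point is a worst one.

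**Key Words and Phrases:** lexicographic pivoting, probabilistic analysis of algorithms, self-dual method, starting points

## 1. Introduction

The self-dual simplex algorithm of Dantzig [8], a special case of Lemke's algorithm [11], solves a linear program by deforming a trivial problem into the given one. The trivial problem is specified by a positive vector $q_0$, the starting point. Every positive vector leads to a correct answer, but different vectors lead along different paths. We denote by $\rho(m,n;q_0)$ the average number of steps for problems with $m$ constraints and $n$ nonnegative variables. We write $\rho^\epsilon(m,n)$ when $q_0=(1,\epsilon,\ldots,\epsilon^{m+n-1})^T$, and put $d=\min(m,n)$.

The classical analyses concern the two ends of this family. Smale [14] took $\epsilon=1$ and spherically symmetric data. For fixed $d$ he obtained a bound that is polylogarithmic in the larger dimension, and Megiddo [12] replaced it by a bound depending only on $d$, though exponentially. At the other end, Adler and Megiddo [2], Todd [16], and Adler, Karp, and Shamir [1] proved the bound $O(d^2)$ for the lexicographic limit $\epsilon\to0$, assuming only nondegeneracy and invariance under changes of sign. Adler and Megiddo also proved a matching lower bound for independent, identically distributed symmetric data.

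The argument of [2] works because, in the limit, one power of $\epsilon$ decides each comparison. How small $\epsilon$ must be for this depends on the instance, so the argument gives no information about $\epsilon=1/2$ or $\epsilon=0.99$. It is natural to ask whether the quadratic law belongs to the limit or to the geometric progression, and where between $0$ and $1$ it ends. A related question, left open in [2], is which starting point is best on the average. For random linear complementarity problems, the results of Megiddo [13] favor the lexicographic point over $(1,\ldots,1)^T$.

Other analyses of parametric methods do not address these questions. Borgwardt [5] found the order $d^{3/2}\sqrt{\ln N}$ for the shadow of a Gaussian polyhedron with $N$ constraints in dimension $d$, as $N\to\infty$. Smoothed analysis [4, 7, 15] covers much more general data, but it uses specially designed first phases, and its bounds have higher degree.

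We answer both questions under Smale's model. There are absolute constants $c_1,c_2>0$ such that, for all $m,n\ge1$ and $0<\epsilon\le1$,

$$c_1\left(d^{3/2}+d^2\sqrt{1-\epsilon}\right)\le\rho^\epsilon(m,n)\le c_2\left(d^{3/2}+d^2\sqrt{1-\epsilon}\right).\tag{1}$$

Moreover, for every positive $q_0$ that does not depend on the data,

$$c_1d^{3/2}\le\rho(m,n;q_0)\le c_2mn.\tag{2}$$

In particular, no such starting point makes the algorithm linear on the average. We also show that the upper bound in (2) cannot be replaced by any function of $d$ alone.

The proofs rest on an exact formula that is valid for every $q_0$. It replaces the path by two independent families of random sets, one of rows and one of columns, each obtained by comparing a Gaussian vector with a multiple of a block of $q_0$. The first step is a change of variables of the Kac–Rice kind [3]. The separation of rows from columns is reminiscent of Gordon's comparison inequalities [10], but here it is an identity, which comes from a product formula for parabolic cylinder functions [9].

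Sections 2 and 3 describe the model and the algorithm. The formula is derived in Section 4, and its ingredients are estimated in Section 5. Sections 6 and 7 contain the upper bounds, and Section 8 the lower bounds. Section 9 collects the consequences.

## 2. The Probabilistic Model

We consider the problem

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax\le b,\ x\ge0,$$

where $A\in R^{m\times n}$ and all entries of $A$, $b$, and $c$ are independent standard Gaussian variables. The sequence of bases is unchanged when $A$, or the pair $(b,c)$, is multiplied by a positive number. The results therefore hold whenever $A$ and $(b,c)$ are independent, spherically symmetric, and nonzero with probability one. This is Smale's model. It is more restrictive than the sign-invariant model of [2].

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The Euclidean norm is $|\cdot|$, and $\|X\|_a=(E|X|^a)^{1/a}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. We put $\bar\Phi=1-\Phi$ and $h=\varphi/\bar\Phi$. The function $h$ is increasing, and for $t,y\ge0$,

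$$\max(t,\tfrac12)\le h(t)\le1+t,\qquad \bar\Phi(t+y)\le\bar\Phi(t)e^{-ty-y^2/2}.$$

## 3. The Algorithm

Write $q_0=(u,v)$, with $u\in R^n$ and $v\in R^m$. The algorithm follows complementary solutions of

$$Ax\le b+\lambda v,\qquad A^Ty\ge c-\lambda u,\qquad x,y\ge0,$$

as $\lambda$ decreases from infinity. It stops when $\lambda=0$ or when solutions cease to exist. With probability one, the bases that are feasible for some $\lambda>0$ are feasible on consecutive intervals, and the algorithm pivots from each to the next.

We count steps by the facet form used in [2, 14]. An *artificial basis* is a complementary basis with one column replaced by $-q_0$. It *occurs* if the basis is feasible at some $\lambda>0$ at which the replaced variable vanishes. Then $\rho(m,n;q_0)$ is the expected number of artificial bases that occur. A run with $P$ pivots in Dantzig's tableau has $2P$ or $2P+1$ of them.

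As in [2], an artificial basis has type (i), (ii), (iii), or (iv) according as the replaced variable is a dual slack, a primal slack, a dual variable, or a primal variable. The substitution

$$(A,b,c,u,v)\mapsto(-A^T,-c,-b,v,u)$$

exchanges (i) with (ii) and (iii) with (iv). Our estimates treat the two blocks of $q_0$ alike, so it suffices to discuss types (ii) and (iv).

Call the rows *side 1* and the columns *side 2*, and regard their indices as distinct objects. An artificial basis is described by its set $I_1$ of tight rows, its set $I_2$ of tight columns, and the index $j$ at which a variable and its complementary slack both vanish. With $I_i^\circ=I_i\setminus\{j\}$, the supports of $y$ and $x$ are $I_1^\circ$ and $I_2^\circ$. For some $k\le d$ we have

- in type (ii), $|I_1|=k+1$, $|I_2|=k$, and $j\in I_1$;
- in type (iv), $|I_1|=|I_2|=k+1$, and $j\in I_2$.

If $k=0$, then $x=0$ and $\lambda=\max_l(-b_l/v_l)$. At most two artificial bases occur at one value of $\lambda$, so from now on we assume $k\ge1$.

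## 4. An Integral Formula for the Artificial Bases

We begin with the kernel that links the two sides. For $k,z>0$, let

$$H_k(z)=\int_0^\infty x^{k-1}e^{-x^2/2-xz}\,dx,\qquad R_k=H_{k+1}/H_k.$$

For $z_1,z_2>0$ and $0<r<1$, let

$$\delta=1-r^2,\qquad\omega=\frac{r^2}{\delta},\qquad Q=\frac{r^2z_1^2+r^2z_2^2+2rz_1z_2}{2\delta}.$$

Also put $\zeta_i=\sqrt k\,z_i$, $\zeta=\zeta_1+\zeta_2$, and $\sigma_i=1+z_i/\sqrt k$.

**Lemma 1.** *For real $k\ge1/2$,*

$$\kappa_k(dr)=\frac{\Gamma(k)}{H_k(z_1)H_k(z_2)}\,r^{k-1}\delta^{-1/2}e^{-Q}\,dr$$

*is a probability measure on $(0,1)$, and $R_k(z_i)\asymp\sqrt k/\sigma_i$. Under $\kappa_k$:*

(a) $E\omega\le k/\zeta$, $\ z_i^2E\omega\le\min(\zeta_i,k)$, *and* $EQ\le\min(\zeta,k)$;

(b) $kE\delta\lesssim1+\zeta$;

(c) $Er^{-1}\lesssim\sigma_1\sigma_2$ *if $k\ge2$, and* $Er^{-1/2}\lesssim\sqrt{\sigma_1\sigma_2}$ *if $k=1$*;

(d) $E(rz_1z_2/\delta^2)\le k+k/\zeta$.

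**Proof.** The normalization is formula (12) of Glasser [9], written in the variable $r$. It can be checked as follows. We have

$$\partial_rQ=(rz_1+z_2)(z_1+rz_2)/\delta^2,$$

and hence $\partial_{z_i}^2-z_i\partial_{z_i}$ acts on $\delta^{-1/2}e^{-Q}$ as $-r\partial_r$. Integration by parts shows that $\int r^{k-1}\delta^{-1/2}e^{-Q}dr$ is, in each $z_i>0$, a bounded solution of $f''-zf'=kf$. This equation has the bounded solution $H_k(z)$ and the unbounded solution $H_k(-z)$. So the integral is a multiple of $H_k(z_1)H_k(z_2)$, and the duplication formula at $z_1=z_2=0$ gives the constant.

Another integration by parts gives $R_k(R_{k+1}+z)=k$, and $R_k\le R_{k+1}$ by the Cauchy–Schwarz inequality. Therefore

$$k/(z+\sqrt{k+1})\le R_k(z)\le\min(\sqrt k,k/z).$$

Differentiating the normalization gives $E\,\partial_{z_i}Q=R_k(z_i)$. Since $\partial_{z_i}Q\ge\omega(z_1+z_2)$ and $2Q=\sum_i z_i\partial_{z_i}Q$, part (a) follows.

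The normalization also gives

$$Er^a=\frac{\Gamma(k)}{\Gamma(k+a)}\prod_i\frac{H_{k+a}(z_i)}{H_k(z_i)}.$$

For $a=2$ this equals $\prod_i(k-z_iR_k(z_i))/(k(k+1))$, which proves (b). The values $a=-1$ and $a=-1/2$ prove (c), where for the latter we use $H_1(z)\asymp(1+z)^{-1}$ and $H_{1/2}(z)\asymp(1+z)^{-1/2}$. Finally, integrating the derivative of $r^k\delta^{-1/2}e^{-Q}$ gives $E(r\partial_rQ)=k+E\omega$, which implies (d). □

Let $G_l$ be independent standard Gaussian variables, one for each row and each column. Given $\mu_1,\mu_2>0$, define the *thresholds* $t_l=\mu_1v_l$ for rows and $t_l=\mu_2u_l$ for columns. Let

$$I_i(\mu_i)=\{l\text{ on side }i:\ G_l>t_l\}.$$

A *state* is a quadruple $(\mu_1,\mu_2,I_1,I_2)$. Suppose its sets have the sizes of type (ii) or (iv), and fix an admissible index $j$. We perform an experiment in three stages.

1. Draw independent variables $Y_l$, distributed as $G_l-t_l$ given $G_l>t_l$. Let $\hat y$ and $\hat x$ be the unit vectors along the restrictions of $Y$ to $I_1^\circ$ and $I_2^\circ$. Put $z_1=\sum t_l\hat y_l$ and $z_2=\sum t_l\hat x_l$.

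2. Draw $r$ from $\kappa_k$. There is a unique $\lambda>\max(\mu_1,\mu_2)$ for which the numbers $\bar p_i=\mu_i^2/\lambda^2$ and $p_i=1-\bar p_i$ satisfy $p_1p_2=r^2$. Put $\Delta=p_1\bar p_2+p_2\bar p_1$.

3. Draw Gaussian data conditioned on

$$\sqrt{p_1}\,A\hat x-\sqrt{\bar p_1}\,b=t\ \text{ on }I_1,\qquad\sqrt{\bar p_2}\,c-\sqrt{p_2}\,A^T\hat y=t\ \text{ on }I_2.\tag{3}$$

Let $D_1=\det[A_{I_1I_2^\circ},\,t_{I_1}]$ and $D_2=\det A_{I_1^\circ I_2}$. The *weight* of the state is

$$W=\sum_jh(t_j)\,E\,\frac{\gamma\,|D_1D_2|}{(k-1)!\,\Delta},$$

where $\gamma=1$ in type (ii) and $\gamma=\sqrt{p_2}/R_k(z_1)$ in type (iv). States with other sizes have weight zero.

**Lemma 2.** *The expected number of occurring artificial bases of types (ii) and (iv) with $k\ge1$ is*

$$\int_0^\infty\!\!\int_0^\infty E\,W\big(\mu_1,\mu_2,I_1(\mu_1),I_2(\mu_2)\big)\,\frac{d\mu_1}{\mu_1}\frac{d\mu_2}{\mu_2}.\tag{4}$$

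**Proof.** Fix $I_1$, $I_2$, and $j$. For given $A$, the tight equations express $(b_{I_1},c_{I_2})$ linearly in terms of $(x,y,\lambda)$. The matrix is block triangular, with absolute determinant $|D_1D_2|/\mu_1$. Change variables and then average over $A$. The probability of occurrence becomes an integral, over positive $(x,y,\lambda)$, of three factors:

- the density of $((Ax-b)_{I_1},(c-A^Ty)_{I_2})$ at $\lambda(v_{I_1},u_{I_2})$;
- the conditional expectation of $|D_1D_2|/\mu_1$;
- the probability of the remaining inequalities.

The last factor separates because those inequalities involve disjoint sets of data, all outside $A_{I_1I_2}$, $b_{I_1}$, and $c_{I_2}$.

Put $\alpha_1=(1+|x|^2)^{1/2}$, $\alpha_2=(1+|y|^2)^{1/2}$, $\mu_i=\lambda/\alpha_i$, $\bar p_i=\alpha_i^{-2}$, and $r=\sqrt{p_1p_2}$. Let $\hat x,\hat y$ be the directions of $x,y$. The tight equations become (3). Their left sides are two standard Gaussian vectors with cross-covariance $-r\hat y\hat x^T$. The product of the first and third factors is therefore

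$$\alpha_1^{-k-1}\alpha_2^{-|I_2|}\,\delta^{-1/2}e^{-Q}\prod_{l\in I_1\cup I_2}\varphi(t_l)\prod_{l\notin I_1\cup I_2}\Phi(t_l).$$

Pass to polar coordinates in $x$ and $y$. The map $(|x|,|y|,\lambda)\mapsto(\mu_1,\mu_2,r)$ is a bijection onto $(0,\infty)^2\times(0,1)$. In logarithmic coordinates its Jacobian matrix has rows $(-p_1,0,1)$, $(0,-p_2,1)$, and $(\bar p_1,\bar p_2,0)$, so its determinant is $\Delta$. The accumulated factor

$$\alpha_1^{-k-1}\alpha_2^{-|I_2|}|x|^k|y|^{|I_2|}\lambda$$

equals $\mu_1r^k$ in type (ii) and $\mu_1r^k\sqrt{p_2}$ in type (iv).

The direction drawn on side $i$ in stage 1 has density $H_{|I_i^\circ|}(z_i)\prod_{l\in I_i^\circ}h(t_l)$. Hence $\prod\varphi\prod\Phi\,d\hat y\,d\hat x$ is the law of stage 1 multiplied by

$$\frac{h(t_j)\Pr(I_1(\mu_1)=I_1,\ I_2(\mu_2)=I_2)}{H_{|I_1^\circ|}(z_1)H_k(z_2)}.$$

The definition of $\kappa_k$ cancels the denominator, except for a factor $R_k(z_1)$ in type (iv). Summing over $I_1$, $I_2$, and $j$ gives (4). □

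For a state we use the notation

$$\tau_i^2=\sum_{I_i}t_l^2,\qquad\ell_i=\sum_{I_i}\frac{t_l}{1+t_l},\qquad L_i=\sum_{I_i}t_lh(t_l),\qquad M_i=\sum_{I_i}t_l(1+t_l)^5,$$

with $L=L_1+L_2$ and $M=M_1+M_2$. A superscript $\circ$ restricts a sum to $I_i^\circ$. Note that $L_i\asymp\ell_i+\tau_i^2$, and that $L_i^2\le\ell_iM_i$ by the Cauchy–Schwarz inequality.

Finally, put $\theta_i=\mu_i^2/(\mu_1^2+\mu_2^2)$. We have $\delta=\bar p_1+\bar p_2-\bar p_1\bar p_2$, $\Delta=p_1+p_2-2r^2$, and $\Delta\ge|\bar p_1-\bar p_2|$. These give

$$\theta_i\delta\le\bar p_i\le\min(1,2\theta_i)\,\delta,\qquad\Delta\ge\delta\max(r,|\theta_1-\theta_2|).\tag{5}$$

## 5. The Determinants and the Directions

We first carry out stage 3. Put $s_i^2=(\tau_i^\circ)^2-z_i^2$, $\tilde s_i^2=\tau_i^2-z_i^2$, and $\xi=\hat y^TA\hat x$.

**Lemma 3.** *In stage 3, $\xi$ is Gaussian with mean $(\sqrt{p_1}\bar p_2z_1-\sqrt{p_2}\bar p_1z_2)/\delta$ and variance $\bar p_1\bar p_2/\delta$, and*

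$$E(\xi-\sqrt{p_1}z_1)^2=\big[\bar p_1^2p_2(2Q+z_2^2)+\bar p_1\bar p_2\big]/\delta.\tag{6}$$

*With $k'=|I_2|-1$, we have $ED_1^2=(k-1)!\,F_1$ and $ED_2^2=k'!\,F_2$, where*

$$F_1=\tilde s_1^2\Big[E(\xi-\sqrt{p_1}z_1)^2+\bar p_1\big(p_2s_2^2+(k-1)\bar p_2\big)\Big]+\bar p_1\zeta_1^2,$$

$$F_2=E\xi^2+(p_1s_1^2+k'\bar p_1)(p_2\tilde s_2^2+k'\bar p_2)/k'.$$

*The last term is omitted when $k'=0$.*

**Proof.** Choose orthonormal bases that begin with $\hat y$ and $\hat x$ and retain the coordinate vector of $j$. Then

$$A_{I_1I_2}=\begin{bmatrix}\xi&g_2^T\\ g_1&A'\end{bmatrix},\qquad t_{I_i}=(z_i,t_i^\perp).$$

The equations (3) split accordingly, and the four blocks remain independent. The block $A'$ is standard Gaussian. The vectors $g_1,g_2$ have means $\sqrt{p_1}t_1^\perp$ and $-\sqrt{p_2}t_2^\perp$, and covariances $\bar p_1$ and $\bar p_2$ times the identity. The two equations that involve $\xi$ give the stated law. In particular,

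$$E\xi-\sqrt{p_1}z_1=-\bar p_1\sqrt{p_2}(rz_1+z_2)/\delta,$$

and (6) follows from $(rz_1+z_2)^2=\delta(2Q+z_2^2)$.

Distinct minors of $A'$ are orthogonal, and a minor of order $a$ has second moment $a!$. Expanding $D_2$ along its first row and column gives $F_2$. Let $g_2^\circ$ be the part of $g_2$ that belongs to $I_2^\circ$. Expanding $D_1$ along its first and last columns gives

$$ED_1^2=(k-1)!\,E|\xi t_1^\perp-z_1g_1|^2+(k-2)!\,E|g_1\wedge t_1^\perp|^2\,E|g_2^\circ|^2,$$

with no second term if $k=1$. Since $E|g_1\wedge t_1^\perp|^2=(k-1)\bar p_1\tilde s_1^2$, this is $(k-1)!\,F_1$. □

For the lower bounds we need to reverse the Cauchy–Schwarz inequality. We use the theorem of Carbery and Wright [6]: a nonzero polynomial $P$ of degree at most $a$ in independent Gaussian variables satisfies $\Pr(|P|\le\eta\|P\|_2)\lesssim a\eta^{1/a}$.

**Lemma 4.** *In stage 3, for type (iv) and $k\ge2$, we have $E|D_1D_2|\gtrsim\|D_1\|_2\|D_2\|_2$.*

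**Proof.** The two determinants share $k-1$ columns whose first entries form $g_2^\circ$. Rotate these columns so that the first entries become $(a,0,\ldots,0)$, where $a=|g_2^\circ|$. The last $k-2$ of them are then independent standard Gaussian vectors in $\hat y^\perp=R^k$. Their volume is independent of their span. So each $|D_i|$ is this volume times the absolute value of a determinant of order three, obtained by projecting the last $k$ coordinates of the other three columns onto a common uniformly random plane.

Replacing the projection by a standard Gaussian $2\times k$ matrix multiplies both determinants by a common independent factor. Such factors do not affect the ratio $E|D_1D_2|/(\|D_1\|_2\|D_2\|_2)$. We may therefore replace $D_i$ by $P_i=aP_i'+P_i''$, where $P_i'$ and $P_i''$ are polynomials of degree at most five in Gaussian variables independent of $a$. They are orthogonal, because $P_i''$ is odd in the entries below $a$ and $P_i'$ does not involve those entries.

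By the Paley–Zygmund inequality, $a^2\ge Ea^2/2$ with probability bounded below. For such $a$, the conditional second moment of $P_i$ is at least $\|P_i\|_2^2/2$. The Carbery–Wright theorem then gives $|P_i|\gtrsim\|P_i\|_2$, for both values of $i$, with conditional probability at least $1/2$. □

The next lemma concerns stage 1 on one side. We omit the subscript of the side, restrict $t$ and $Y$ to $I^\circ$, and let $\tilde t$ be a median of these thresholds.

**Lemma 5.** *On either side the following hold.*

(a) $\|\zeta\|_3\lesssim L$, *and* $\|\zeta\|_3\lesssim k(1+\tilde t)$ *if $k\ge20$.*

(b) $E\zeta^{-3/4}\lesssim(\ell^\circ)^{-3/4}$.

(c) $E\big(|Y|/\sum Y_l\big)^2\lesssim k^{-1}(1+\tilde t)^2/(1+\min t_l)^2$.

(d) *There is an absolute constant $c_0>0$ such that $\Pr(s\ge c_0\tau^\circ)\ge c_0$ if $k\ge2$.*

**Proof.** The variables $X_l=(1+t_l)Y_l$ have densities at most one and uniformly bounded moments of each order. Since $t^TY/\ell^\circ$ is a convex combination of them,

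$$\|t^TY\|_{12}\lesssim\ell^\circ,\qquad E(t^TY)^{-7/8}\lesssim(\ell^\circ)^{-7/8}.$$

Also, each fixed moment norm of $|Y|$ is $O(\sqrt k/(1+\min t_l))$. As $\zeta=\sqrt k\,t^TY/|Y|$, Hölder's inequality gives (b).

A sum of $a$ of the $X_l$ is at most $ay$ with probability at most $(ay)^a/a!\le(ey)^a$. For $k\ge20$, apply this to the indices with $t_l\le\tilde t$. It yields $\|1/\sum Y_l\|_4\lesssim(1+\tilde t)/k$. This proves (c), and, since $|Y|\gtrsim\sum Y_l/\sqrt k$, it also gives $\|\zeta\|_3\lesssim\ell^\circ(1+\tilde t)$. Part (a) follows because $\ell^\circ\lesssim\min(k,L)$ and $k\tilde t\lesssim L$. For $k<20$, parts (a) and (c) follow from $z\le\sum t_l$ and $|Y|\le\sum Y_l$.

For (d), let $Z$ be the distance from $Y$ to the line through $t$, so that $s/\tau^\circ=Z/|Y|$. Put $\Sigma=\sum(1+t_l)^{-2}$. Then

$$EZ^2\ge\sum\operatorname{Var}(Y_l)\,(1-t_l^2/|t|^2)\gtrsim\Sigma.$$

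Indeed, $\operatorname{Var}(Y_l)\gtrsim(1+t_l)^{-2}$, and the last factor is at least $1/2$ except possibly at the largest threshold, whose term in $\Sigma$ is the smallest. Moreover, $EZ^4\le E|Y|^4\lesssim\Sigma^2$. The Paley–Zygmund inequality for $Z^2$ and Markov's inequality for $|Y|^2$ finish the proof. □

## 6. The Upper Bound for an Arbitrary Starting Point

Put $\chi=\sqrt{\theta_1\theta_2}$ and $\chi^*=\chi/|\theta_1-\theta_2|^{1/2}$. As functions of $x=\ln(\mu_1/\mu_2)$, these are $1/(2\cosh x)$ and $\chi/\sqrt{|\tanh x|}$. Both are integrable over the line.

**Lemma 6.** *Every state satisfies*

$$W\lesssim(k+M)\Big[\sqrt{M_1M_2(1+M)}+\chi M^{3/2}+\chi^*\sqrt M\Big].$$

**Proof.** Lemma 3, (5), and the identity $1/\delta=1+\omega$ give $F_1\lesssim\delta U$ and $F_2\lesssim\delta V$, where

$$U=\theta_1\big[\tau_1^2(1+Q+p_2\tau_2^2+k\delta)+\zeta_1^2\big],$$

$$V=\theta_2(p_1\tau_1^2+\omega z_1^2)+\theta_1(p_2\tau_2^2+\omega z_2^2)+\theta_1\theta_2(1+k\delta)+\omega(\tau_1^\circ\tau_2)^2/k.$$

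By the Cauchy–Schwarz inequality in stage 3,

$$W\lesssim\sum_jh(t_j)\,E\Big[\sigma\,\frac\delta\Delta\sqrt{UV}\Big],\tag{7}$$

where $\sigma=1$ in type (ii) and $\sigma=\sigma_1$ in type (iv). Put $B=1+L/k$. Then $\sum_jh(t_j)\lesssim k\sqrt B$ and $\sigma_i\lesssim\sqrt B$.

If $k\ge2$, we use $\delta/\Delta\le1/r$. The measure $r^{-1}\kappa_k$ is a multiple of $\kappa_{k-1}$, and the multiple is $O(B)$ by Lemma 1(c). If $k=1$, we use $\delta/\Delta\le r^{-1/2}|\theta_1-\theta_2|^{-1/2}$ and pass to $\kappa_{1/2}$, with a multiple $O(\sqrt B)$. The new index is comparable to $k$ in both cases. By Lemma 1, the means of $U$ and $V$ under the new measure are bounded by constant multiples of

$$\bar U=\theta_1\big[\tau_1^2(1+\zeta+\tau_2^2)+\zeta_1^2\big],$$

$$\bar V=\theta_2(\tau_1^2+\zeta_1)+\theta_1(\tau_2^2+\zeta_2)+\theta_1\theta_2+(\tau_1^\circ\tau_2)^2/\zeta_1.$$

We now average over stage 1. Hölder's inequality and Lemma 5(a),(b) give

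$$\big(E\sqrt{\bar U\bar V}\big)^2\le\|\bar U\|_{3/2}\|\bar V\|_{3/4}\lesssim\theta_1L_1(1+L)\Big[\theta_2(1+L_1)+L_2+\frac{(\tau_1^\circ)^2}{\ell_1^\circ}L_2\Big].$$

We claim that $L_1(\tau_1^\circ)^2/\ell_1^\circ\lesssim M_1$. For the part $L_1^\circ$ of $L_1$, this follows from $(L_1^\circ)^2\le\ell_1^\circ M_1$. For the possible additional term $t_jh(t_j)$, it follows from $(\tau_1^\circ)^2/\ell_1^\circ\le\max_{I_1}t_l(1+t_l)$. Hence

$$E\sqrt{\bar U\bar V}\lesssim\sqrt{M_1L_2(1+L)}+\chi\sqrt{L_1}(1+L).$$

The singular factor $|\theta_1-\theta_2|^{-1/2}$ matters only if $k=1$ and $|\theta_1-\theta_2|<1/2$. In that case $\chi\gtrsim1$, and the last expression is $O(B\chi\sqrt M)$. In every case we obtain the asserted bracket multiplied by $kB^3$. Finally, $kB^3\lesssim k+M$ by the power mean inequality. □

To average over the sets, we associate with each side the deterministic functions of $\mu$

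$$K=\sum_l\bar\Phi(t_l),\qquad w=\frac1{1+K/d},\qquad\Pi(\nu)=\frac1{\sqrt{1+K}}\exp\Big(-\frac{|\nu-K|}{2\sqrt{1+K}}\Big),$$

$$S^0=\sum_lt_l\varphi(t_l),\qquad S=\sum_lt_l(1+t_l)^{17}\varphi(t_l),\qquad S'=\sum_lt_l(1+t_l)^{51}\varphi(t_l).$$

These sums run over all indices of the side. Thus $K=E|I(\mu)|$ and $S^0=-\mu\,dK/d\mu$. Hölder's inequality gives $S^3\le(S^0)^2S'$. We also have $\Pi(\nu+1)\asymp\Pi(\nu)\le1$ and

$$\sum_\nu\Pi(\nu)\lesssim1,\qquad\int\Pi(\nu)S^0\frac{d\mu}\mu\le\int_0^\infty\Pi(\nu)\,dK\lesssim1.\tag{8}$$

**Lemma 7.** *Let $X=\sum_{l\in I(\mu)}f_l$ with $f_l\ge0$. Let $1\le a\le5$ and $\nu\ge1$ be integers, and put*

$$\bar X=\sum_l\bar\Phi(t_l)(f_l+f_l^a),\qquad\Pi^*=\Pi(\nu)\min\Big(1,\frac{\nu}{1+K}\Big)^5.$$

*Then $\Pr(|I(\mu)|=\nu)\lesssim\Pi^*$ and $E[X^a;\,|I(\mu)|=\nu]\lesssim\bar X(1+\bar X)^{a-1}\Pi^*$.*

**Proof.** The variable $|I|$ is a sum of independent Bernoulli variables with parameters at most $1/2$. Tilt its law by $e^{x|I|}$, where $x=\pm(1+K)^{-1/2}$. The tilted law is again a Bernoulli sum, with variance of order $K$, so its atoms are $O((1+K)^{-1/2})$ by Fourier inversion. Since $Ee^{x(|I|-K)}\le e$, we get

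$$\Pr(|I|=\nu')\lesssim(1+K)^{-1/2}e^{-|\nu'-K|/\sqrt{1+K}}.$$

For $\nu-5\le\nu'\le\nu$ this is $O(\Pi^*)$, because half of the exponent supplies the last factor of $\Pi^*$.

For a set $J$ of at most five indices,

$$\Pr(J\subseteq I,\ |I|=\nu)\le\Pr(|I|=\nu-|J|)\prod_{l\in J}2\bar\Phi(t_l).$$

Expand $X^a$, group equal indices, and apply this inequality to each term. □

For a function $f\ge0$ and a set $\Omega\subseteq(0,\infty)$, define

$$[f]_\Omega=\sum_{a\in\mathbb Z}\sup\{f(\mu):\mu\in\Omega,\ e^a\le\mu<e^{a+1}\},$$

where an empty supremum is zero. This quantity dominates $\int_\Omega f\,d\mu/\mu$.

**Lemma 8.** *Let $\Lambda\ge d$, $\Lambda'>0$, and $T\ge1$. Suppose that each side $i$ has a set $\Omega_i$ on which $S'\lesssim\Lambda/w$ and for which*

$$[w^2(S')^\beta]_{\Omega_i}\lesssim\Lambda'T^{\beta-1}\qquad(\beta=\tfrac14,\tfrac12,1).$$

*Then $\Omega_1\times\Omega_2$ contributes $O(\Lambda\Lambda'/\sqrt T)$ to (4).*

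**Proof.** In Lemma 6 use

$$\sqrt{M_1M_2(1+M)}\lesssim\sqrt{M_1}M_2+M_1\sqrt{M_2}+\sqrt{M_1M_2}\,1_{\{M\le1\}}.$$

Consider the last term first. Fix $\mu_1$ and all the $G_l$. The size of $I_2(\mu_2)$ is admissible on at most two intervals. On each of them the set is constant and $M_2/\mu_2$ increases, so $\int\sqrt{M_2}\,1_{\{M_2\le1\}}d\mu_2/\mu_2\le2$. By Lemma 7, the Cauchy–Schwarz inequality, and (8), this term contributes

$$O\Big(d\int_{\Omega_1}w_1^2\sqrt{S_1}\,\frac{d\mu_1}{\mu_1}\Big)=O(\Lambda\Lambda'/\sqrt T).$$

For the other terms use $k+M\le\Lambda(1+M_1/\Lambda)(1+M_2/\Lambda)$. Apply Lemma 7 to $X=M_i$ with $a\le3$, so that $\bar X\lesssim S_i$, and obtain half-integer moments by the Cauchy–Schwarz inequality. For $1\le\nu\le d+1$ we have $\Pi^*\lesssim w^5\Pi(\nu)$. Hence, for $\beta=0,\frac12,1$,

$$E\big[(1+M_i/\Lambda)M_i^\beta;\ |I_i|=\nu\big]\lesssim w_i^2\,\Pi_i(\nu)S_i^\beta.$$

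For $\beta=\frac32$ the same holds with $S_i^{3/2}+S_i^{1/2}$ in place of $S_i^\beta$. The sides are independent and $\chi\le\chi^*$. Up to exchanging the sides, it remains to show that

$$\iint_{\Omega_1\times\Omega_2}(w_1w_2)^2\sum_k\Pi_1(k)\Pi_2(k)\Big[\sqrt{S_1}S_2+\chi S_1^{3/2}+\chi^*\sqrt{S_1}\Big]\frac{d\mu_1}{\mu_1}\frac{d\mu_2}{\mu_2}\lesssim\frac{\Lambda'}{\sqrt T}.$$

Let $P$ be the measure obtained by replacing the bracket with $S_1^0S_2^0$. By (8), its marginals are $O(w_i^2S_i^0\,d\mu_i/\mu_i)$. Hölder's inequality and $S^3\le(S^0)^2S'$ bound the first term by

$$\int\frac{\sqrt{S_1}}{S_1^0}\,\frac{S_2}{S_2^0}\,dP\lesssim[w_1^2(S_1')^{1/4}]_{\Omega_1}^{2/3}\,[w_2^2S_2']_{\Omega_2}^{1/3}\lesssim\Lambda'/\sqrt T.$$

In the second term use $S_1^{3/2}\le S_1^0\sqrt{S_1'}$. Integrating in $\mu_1$ and then summing over $k$, both by (8), leaves a constant multiple of

$$\int\sup_{\mu_1\in\Omega_1}\big(w_1^2\sqrt{S_1'}\,\chi\big)\frac{d\mu_2}{\mu_2}\lesssim[w_1^2\sqrt{S_1'}]_{\Omega_1}\lesssim\Lambda'/\sqrt T.$$

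In the third term the sum over $k$ is bounded, and integrating $\chi^*$ in $\mu_2$ gives the same estimate. □

**Theorem 9.** *Under the model of Section 2, $\rho(m,n;q_0)\lesssim mn$ for every fixed $q_0>0$.*

**Proof.** Let $N=\max(m,n)$. We apply Lemma 8 with $\Omega_i=(0,\infty)$, $T=1$, $\Lambda=d^{4/5}N^{1/5}$, and $\Lambda'=d^{1/5}N^{4/5}$. First, Hölder's inequality gives

$$S'\lesssim\sum_l(1+t_l)^{53}\bar\Phi(t_l)\lesssim K^{4/5}N^{1/5}\le\Lambda/w.$$

Next, number the thresholds of a side in increasing order. Then $K\ge l\bar\Phi(t_l)$, so $w^2\le w^{1/5}\le(d/l)^{1/5}\bar\Phi(t_l)^{-1/5}$ for every $l$. Consequently,

$$w^2(S')^\beta\le\sum_l(d/l)^{1/5}\,\big(t_l(1+t_l)^{51}\varphi(t_l)\big)^\beta\,\bar\Phi(t_l)^{-1/5}.$$

Since $\beta\ge1/4$, the function of $t_l$ appearing here decays like a power at zero and like a Gaussian at infinity. Hence $[w^2(S')^\beta]\lesssim\sum_{l\le N}(d/l)^{1/5}\lesssim\Lambda'$. Finally, $\Lambda\Lambda'=dN=mn$. □

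## 7. The Upper Bound for the Points $(1,\epsilon,\epsilon^2,\ldots)^T$

Let $T_\epsilon=\lceil1/\ln(1/\epsilon)\rceil$, with $T_1=\infty$. Then $T_\epsilon\asymp1/(1-\epsilon)$. Arrange the entries of each side in increasing order, and divide them into groups $0,1,2,\ldots$ of $T_\epsilon$ consecutive entries, the last group possibly shorter. Entries of one group differ by a factor less than $e$. Corresponding entries of successive groups differ by the factor $\epsilon^{-T_\epsilon}\ge e$.

Call a side with $d$ entries *short* and the other side *long*. We use the subscripts $\mathrm{sh}$ and $\mathrm{lg}$ for them. Let $t_0$ be the smallest threshold among all indices of the long side.

**Lemma 10.** *The hypotheses of Lemma 8 hold with $\Lambda=\Lambda'=d$ and $T=\min(T_\epsilon,d)$ for the following sets.*

(a) *If $T_\epsilon\le d$, both sets are $(0,\infty)$. In this case also $S'\lesssim T_\epsilon$.*

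(b) *If $T_\epsilon>d$, then $\Omega_{\rm sh}=(0,\infty)$ and $\Omega_{\rm lg}=\{t_0\le1\}$.*

**Proof.** Fix a side. Let $T'$ be the size of group 0, let $x_g$ be the smallest threshold in group $g$, and put $\psi(x)=xe^{-x^2/4}$. Then

$$S'\lesssim T'\sum_g\psi(x_g)\lesssim T'.$$

If $x_g\le e^{g/2}$, all thresholds in groups $0,\ldots,\lfloor g/2\rfloor$ are at most $e$, so $K\gtrsim(g+1)T'$. The range $x_g>e^{g/2}$ contributes $O(e^{-g})$ to $[\psi(x_g)^\beta]$. Therefore

$$[w^2(S')^\beta]_\Omega\lesssim(T')^\beta\sum_{g\ge0}\Big\{\big(1+(g+1)T'/d\big)^{-2}+e^{-g}\sup_\Omega w^2\Big\}.$$

In case (a), $T'=T_\epsilon$ and the sum is $O(d/T_\epsilon)$. In case (b), the short side has $T'=d$, and on the long side $K\gtrsim T'\ge d$ throughout $\Omega_{\rm lg}$. On both sides, then, $w\lesssim d/T'$. It follows that $S'\lesssim d/w$, and the displayed bound is $O((T')^\beta(d/T')^2)=O(d^\beta)$. □

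In the remaining region the thresholds of the long side can grow with the larger dimension, and Lemma 6 is too crude.

**Lemma 11.** *Suppose that $T_\epsilon>d$ and $t_0\ge1$. Put $X=\sum_{I_{\rm lg}}(t_l/t_0)^6$ and $B=(X+M_{\rm sh})/k$. Then*

$$W\lesssim k\,(kt_0^2+\chi^*)\,B^5\sqrt{M_{\rm sh}}.$$

**Proof.** Note that $B\ge1$. The smallest entry of the short block of $q_0$ is at least $\epsilon^d\ge1/e$ times the smallest entry of the long block. So every threshold of the short side is at least $t_0\mu_{\rm sh}/(e\mu_{\rm lg})$.

If $\mu_{\rm lg}\le2\mu_{\rm sh}$, it follows that $M_{\rm sh}\gtrsim kt_0^6$. Since $M_{\rm lg}\lesssim t_0^6X$, we obtain $k\lesssim M_{\rm sh}\le M\lesssim kB^2$, and Lemma 6 gives the result.

Suppose now that $\mu_{\rm lg}>2\mu_{\rm sh}$. Then $\Delta\gtrsim\delta$ by (5). Also $p_{\rm sh}\ge3/4$, so $p_{\rm lg}\lesssim r^2\le\omega$. The bound on the short thresholds gives $k\theta_{\rm sh}\lesssim\tau_{\rm sh}^2$. Put $\Theta=\tau_{\rm lg}/z_{\rm lg}\ge1$. By Lemma 1(a), $\tau_{\rm lg}^2E\omega\le k\Theta^2$ under $\kappa_k$. Substituting these facts in the definitions of $U$ and $V$, and using $\tau_1^2\le kt_0^2B$, we find that under $\kappa_k$

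$$EU\lesssim\tau_1^2\,k\Theta^2B\le k^2t_0^2\Theta^2B^2,\qquad EV\lesssim\Theta^2\tau_{\rm sh}^2+\zeta_{\rm sh}.$$

In (7), at most one of the factors $\sum_jh(t_j)$ and $\sigma$ refers to the long side, so their product is $O(kt_0B)$. Since $z_{\rm lg}\ge t_0\sum Y_l/|Y|$ and $(\tilde t/t_0)^2\lesssim B$, Lemma 5(c) gives $E\Theta^2\lesssim B^2$. The two sides are independent in stage 1, and $E\zeta_{\rm sh}\lesssim L_{\rm sh}$. Hence $W\lesssim k^2t_0^2B^4\sqrt{M_{\rm sh}}$. □

**Theorem 12.** *Under the model of Section 2, $\rho^\epsilon(m,n)\lesssim d^{3/2}+d^2\sqrt{1-\epsilon}$ for all $m,n\ge1$ and $0<\epsilon\le1$.*

**Proof.** By Lemma 8, the regions in Lemma 10 contribute $O(d^2/\sqrt{\min(T_\epsilon,d)})$, which has the required order. It remains to treat $T_\epsilon>d$ and $t_0\ge1$.

A threshold in group $g$ of the long side has the form $at$, where $t\in[t_0,et_0]$ is the corresponding threshold in group 0 and $a=\epsilon^{-gT_\epsilon}\ge e^g$ (with $a=1$ in group 0). Since $t\ge1$, we have $\bar\Phi(at)\le\bar\Phi(t)e^{-(a^2-1)/2}$. Summing over the groups gives

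$$\sum_l\bar\Phi(t_l)(t_l/t_0)^{30}\lesssim K.$$

For $\nu\in\{k,k+1\}$, Lemma 7 therefore yields

$$E\big[(X/k)^5;\ |I_{\rm lg}|=\nu\big]\lesssim\min(1,K/k)\,\Pi(\nu).$$

Moreover, $t_0^2K\le S^0$. By (8) and the integrability of $\chi^*$,

$$\int_{t_0\ge1}(kt_0^2+\chi^*)\,E\big[(X/k)^5;\ |I_{\rm lg}|=\nu\big]\frac{d\mu_{\rm lg}}{\mu_{\rm lg}}\lesssim1.$$

Fix $\mu_{\rm sh}$ and $I_{\rm sh}$; for each type this determines $k$ and $\nu$. Since $B\le(X/k)(1+M_{\rm sh}/k)$, Lemma 11 shows that integration over the long side leaves $O(k(1+M_{\rm sh}/k)^5\sqrt{M_{\rm sh}})$. By the power mean inequality,

$$k(1+M_{\rm sh}/k)^5\lesssim\sum(1+|G_l|)^{30},$$

where the sum is over the $d$ indices of the short side. This sum has second moment $O(d^2)$. By the Cauchy–Schwarz inequality, the region contributes $O(d\int\sqrt{S'_{\rm sh}}\,d\mu/\mu)$. On the short side $w\asymp1$, so this is $O(d^{3/2})$ by Lemma 10. □

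## 8. The Lower Bounds

Types (iii) and (iv) suffice for the lower bounds. Both are described by states with $|I_1|=|I_2|$. We use type (iv) when $\mu_1\ge\mu_2$, and its mirror image, type (iii), otherwise.

**Lemma 13.** *Let $\eta>0$. Consider a state of type (iv) with $k\ge20$, $\mu_1\ge\mu_2$, and $L_1,L_2\ge\eta$. With a constant depending only on $\eta$,*

$$W\gtrsim\sqrt k\,L_1L_2+\frac{k\,\ell_1\ell_2}{\sqrt L}.$$

**Proof.** Constants in this proof may depend on $\eta$. The hypothesis implies $\ell_i\gtrsim1$. Discard from the sum over $j$ one index with the largest threshold in $I_2$, and let $h^*$ be the sum of $h(t_j)$ over the others. For each remaining $j$ we have $\tau_i^\circ\asymp\tau_i$, $\ell_i^\circ\asymp\ell_i$, and $h^*\gtrsim k(1+\tilde t_2)$.

By Lemma 5 and Markov's inequality with sufficiently large constants, stage 1 produces, with probability bounded below,

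$$s_i\gtrsim\tau_i,\qquad\ell_i\lesssim\zeta_i\lesssim L_i,\qquad k\sigma_2\lesssim h^*.$$

Given this, Lemma 1 shows that stage 2 produces, with probability at least $1/2$,

$$r\gtrsim1/(\sigma_1\sigma_2),\qquad k\delta\lesssim\zeta,\qquad rz_1z_2/\delta^2\lesssim k.$$

We work on these events. Since $\mu_1\ge\mu_2$, we have $\bar p_1\ge\delta/2$ and $\Delta\le2p_2\delta$. Also $h^*\sigma_1\gtrsim k/r$. By Lemmas 1, 3, and 4, it suffices to prove the asserted bound for

$$W'=\frac kr\,\frac{\sqrt{F_1F_2}}{\sqrt{p_2}\,\delta}.$$

We first show that $Q\gtrsim k\delta$. Observe that $2Q\delta$ is at least $r^2(z_1+z_2)^2$ and at least $2rz_1z_2$. If both $z_i$ are at most $\sqrt k$, then $r\gtrsim1$ and $z_1+z_2\gtrsim\sqrt k\,\delta$. If exactly one exceeds $\sqrt k$, then $r(z_1+z_2)\gtrsim\sqrt k$. If both do, then $rz_1z_2\gtrsim k$. The claim holds in each case. Lemma 3 and (6) now give

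$$F_1\gtrsim\delta\big[\zeta_1^2+p_2\tau_1^2(\tau_2^2+k\delta)\big].\tag{9}$$

Next write $E\xi=a_1-a_2$, with $a_1=\sqrt{p_1}\bar p_2z_1/\delta$ and $a_2=\sqrt{p_2}\bar p_1z_2/\delta$. Then

$$a_1a_2=\bar p_1\bar p_2\,rz_1z_2/\delta^2\lesssim k\bar p_1\bar p_2\le F_2.$$

Hence $p_2z_2^2\lesssim a_2^2\le(a_1-a_2)^2+2a_1a_2\lesssim F_2$. Together with the second term of $F_2$, this gives

$$F_2\gtrsim\frac{p_2}k\big[\zeta_2^2+\tau_2^2(p_1\tau_1^2+k\delta)\big].\tag{10}$$

Multiply (9) by (10), and use $k\tau_i^2\ge\zeta_i^2$ and $\zeta_i+\tau_i^2\gtrsim L_i$. The result is

$$F_1F_2\gtrsim\frac{p_1p_2^2\delta^2}k(\zeta_1^2+\tau_1^4)(\zeta_2^2+\tau_2^4)\gtrsim\frac{p_1p_2^2\delta^2}kL_1^2L_2^2.$$

Thus $W'\gtrsim\sqrt kL_1L_2$. Keeping only the first terms of (9) and (10) gives instead

$$W'\gtrsim k\zeta_1\zeta_2/\sqrt{k\delta}\gtrsim k\ell_1\ell_2/\sqrt L.\qquad\square$$

The factors $L_i$ have a simple meaning. As $\ln\mu$ increases, the set $I(\mu)$ loses elements at rate $L$, where we again omit the subscript of the side. Define a measure on the pairs $(\mu,I)$ with $|I|=\nu$ by

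$$\pi_\nu(d\mu,I)=\Pr(I(\mu)=I)\,L\,\frac{d\mu}\mu.$$

Differentiating $\Pr(|I(\mu)|\ge\nu)$ shows that

$$\pi_\nu(\mu\ge\mu_0)=\Pr(|I(\mu_0)|\ge\nu).\tag{11}$$

Also, $\pi_\nu(L<\eta)\le\eta$. Indeed, $L/\mu$ increases on the interval where $|I(\mu)|=\nu$, so the integral of $L\,1_{\{L<\eta\}}\,d\mu/\mu$ over that interval is at most $\eta$. By Lemma 2,

$$\rho(m,n;q_0)\ge\sum_{\nu\ge2}\iint\frac W{L_1L_2}\,d\pi_\nu^{(1)}d\pi_\nu^{(2)},\tag{12}$$

where the weight of type (iii) is used when $\mu_1<\mu_2$.

**Theorem 14.** *Under the model of Section 2, $\rho(m,n;q_0)\gtrsim d^{3/2}$ for every fixed $q_0>0$.*

**Proof.** With probability at least $3/4$ the initial basis is infeasible at $\lambda=0$, so $\rho\ge3/4$. We may therefore assume that $d$ is large. On each side choose $\mu^*$ with $K(\mu^*)=d/4$. For $d/16\le\nu\le d/8$, (11) and Chebyshev's inequality give $\pi_\nu(\mu\ge\mu^*)\ge3/4$. Hence $\pi_\nu(L\ge1/4)\ge1/2$ on both sides. By Lemma 13, each such $\nu$ contributes at least a constant multiple of $\sqrt d$ to (12). □

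**Theorem 15.** *Under the model of Section 2, $\rho^\epsilon(m,n)\gtrsim d^2\sqrt{1-\epsilon}$ for all $m,n\ge1$ and $0<\epsilon\le1$.*

**Proof.** By Theorem 14 we may assume that $d$ is large and $T_\epsilon\le d$. Fix a side and take $\mu^*$ as above. For $\mu\ge\mu^*$ we have $w\asymp1$, so Lemma 10(a) gives

$$S'\lesssim T_\epsilon,\qquad\int_{\mu^*}^\infty S'\,\frac{d\mu}\mu\lesssim d.$$

For $0<\eta<1$ and fixed $\mu$,

$$E[L;\ L>T_\epsilon/\eta]\le\frac\eta{T_\epsilon}EL^2\lesssim\frac\eta{T_\epsilon}S'(1+S')\lesssim\eta S',$$

$$E[L;\ \ell<\eta L]\le\eta\,EM\lesssim\eta S',$$

where the second line uses $L^2\le\ell M$. Call $(\mu,I)$ *good* if $\eta\le L\le T_\epsilon/\eta$ and $\ell\ge\eta L$. Integrating the two inequalities, we obtain

$$\sum_{\nu\le d/8}\pi_\nu(\mu\ge\mu^*,\text{ not good})\lesssim\eta d.$$

Choose $\eta$ to be a sufficiently small absolute constant. Then, for at least half of the $\nu$ in $[d/16,d/8]$, the good pairs have measure at least $1/2$ on both sides. For two good pairs, the second term in Lemma 13 gives $W/(L_1L_2)\gtrsim d/\sqrt{T_\epsilon}$. By (12), $\rho^\epsilon\gtrsim d^2/\sqrt{T_\epsilon}$. □

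The last result shows that a bound valid for all starting points must involve the larger dimension.

**Theorem 16.** *Under the model of Section 2, let $m$ exceed a suitable absolute constant and let $n\ge2m$. If $v=(1,\ldots,1)$ and $u=(Z,\ldots,Z)$, with $Z$ sufficiently large in terms of $m$ and $n$, then*

$$\rho(m,n;q_0)\gtrsim m^{3/2}\sqrt{\ln(n/m)}.$$

**Proof.** Let $m/16\le\nu\le m/8$. By (11) and Chebyshev's inequality, on each side the pairs with $m/32\le K\le m/4$ have $\pi_\nu$-measure at least $1/2$. For these pairs $\mu_1\asymp1$. The common threshold $t=Z\mu_2$ of side 2 satisfies $t\ge1$ and $t\gtrsim\sqrt{\ln(n/m)}$, and it is bounded above independently of $Z$. For large $Z$, therefore, $\mu_1\ge2\mu_2$ and $p_2\ge3/4$. Also $L_1\asymp\tau_1^2\asymp k$ and $L_2\asymp\tau_2^2$.

By Lemma 5(c), Lemma 1(a), and Markov's inequality, we may add $z_2\gtrsim t\sqrt k$ and $r\lesssim\sqrt k/z_2$ to the events in the proof of Lemma 13, keeping their probability bounded below. Inequalities (9) and (10) give $F_1F_2\gtrsim\delta^2\tau_1^2\tau_2^4$. Hence

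$$W'\gtrsim k\tau_1\tau_2^2/r\gtrsim t\sqrt k\,L_1L_2.$$

Summing in (12) proves the theorem. □

## 9. Conclusion

Theorems 12, 14, and 15 prove (1), and Theorems 9 and 14 prove (2). For Gaussian data, the average number of steps from $(1,\epsilon,\epsilon^2,\ldots)^T$ thus has the following orders.

| Value of $\epsilon$ | Order of $\rho^\epsilon(m,n)$ |
|---|---|
| bounded away from 1 | $d^2$ |
| $1-d^{-\alpha}$, with $0<\alpha<1$ | $d^{2-\alpha/2}$ |
| at least $1-1/d$ | $d^{3/2}$ |

Equivalently, the order is $d^2/\sqrt T$, where $T$ is the number of consecutive entries of $q_0$ that agree within a factor $e$, truncated at $d$. The quadratic growth found in [2] is therefore produced by any fixed geometric separation of the entries.

Among starting points chosen independently of the data, whether deterministically or at random, none improves on $(1,\ldots,1)^T$ by more than a constant factor. When $m\asymp n$, none is worse than the lexicographic point by more than a constant factor. This reverses the ranking suggested by random linear complementarity problems [13].

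We have not determined the worst starting point when one dimension is much larger than the other, where a gap remains between Theorem 9 and Theorems 15 and 16. The proofs use rotational invariance, and they do not decide whether (1) holds for other independent symmetric entries.
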